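\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}

\title{\LARGE \bf
Anchoring Templates without Normal Hyperbolicity:\\ The Sharp Rate Condition for a Saddle Set to Have a Null Basin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proofs of almost global convergence require that saddles attract sets of measure zero. When an anchoring controller runs in parallel with a template, the saddle is a compact set in an invariant submanifold that carries arbitrary dynamics. Suppose that its normal linearization is uniformly hyperbolic, with contraction faster than $\lambda$ and a dominant bundle expanding faster than $\mu$, and that its tangential growth rates lie in $(-\nu,\Lambda)$, with $-\nu$ outside the normal spectrum. This report proves that the basin is null in every $C^2$ system with these rates if and only if $\lambda/\nu+(\lambda+\mu)/\Lambda\ge1$. In the rigid torso model of Greco and Koditschek with generic parameters, an arbitrarily small smooth pitch torque, computed with memory from the full state, sends an open set of states to the reversed orientation. A small random dither of the anchor's stiffness almost surely prevents this for every smooth template with bounded orbits and sufficiently small pitch momentum.
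\end{abstract}

\section{Saddle Sets of a Parallel Composition}\label{sec:saddle}

An anchoring controller drives a robot onto a submanifold of its state space, where a \emph{template} dictates the motion \cite{FK}. On the rotation group, a potential-dissipative anchor also leaves an unwanted invariant submanifold of saddle type. The composition converges almost globally only if this saddle attracts a set of measure zero \cite{Kod}. Greco and Koditschek \cite{GK} check this for their sagittal plane anchor by linearizing at equilibria of the template. They leave limit cycles and general pitch trajectories open, and conjecture that the properties of the template do not matter. This report determines exactly which exponential rates of anchor and template force the basin of a saddle to be null, and then returns to the quadruped.

Let $f$ be a $C^2$ diffeomorphism of a smooth manifold $X$, let $N$ be a smooth invariant submanifold, and let $K=f(K)\subset N$ be compact. For a $C^2$ vector field, take the time-one map near $K$. Define the \emph{basin} of $K$ as the set of points whose forward orbits converge to $K$. The derivative $Df$ acts on $TN$ and on the normal bundle $E=TX/TN$. Call $a\in\mathbb R$ a \emph{gap} if $E$ has a continuous invariant splitting $E_a^-\oplus E_a^+$ over $K$ such that, for some $C,\epsilon>0$ and all $t\ge0$,
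\begin{align*}
|Df^tw|&\le Ce^{(a-\epsilon)t}|w| &&(w\in E_a^-),\\
|Df^tw|&\ge C^{-1}e^{(a+\epsilon)t}|w| &&(w\in E_a^+).
\end{align*}
Either summand may be zero. The numbers that are not gaps form the normal spectrum \cite{SS}. Call $K$ a \emph{saddle set with rates} $\lambda,\mu,\nu,\Lambda>0$ if the following hold.
\begin{itemize}
\item[(R1)] For some $C,\epsilon>0$, all $t\ge0$ and all unit $w\in TN|_K$,
\[C^{-1}e^{-(\nu-\epsilon)t}\le|Df^tw|\le Ce^{(\Lambda-\epsilon)t}.\]
\item[(R2)] $-\lambda$ and $0$ are gaps with the same splitting.
\item[(R3)] $\mu$ is a gap, and every fiber of $E^+_\mu$ is nonzero.
\item[(R4)] $-\nu$ is a gap.
\end{itemize}
Thus $\nu$ and $\Lambda$ bound the template's contraction and expansion, while $\lambda$ and $\mu$ describe the anchor. If the normal linearization of a flow is a constant matrix, (R2)--(R4) say that no eigenvalue has real part in $[-\lambda,0]\cup\{-\nu,\mu\}$ and that some eigenvalue has real part above $\mu$.

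\begin{theorem}\label{thm:main}
Fix $\lambda,\mu,\nu,\Lambda>0$. If
\begin{equation}\label{eqn:rate}
\frac{\lambda}{\nu}+\frac{\lambda+\mu}{\Lambda}\ \ge\ 1,
\end{equation}
then every saddle set of a $C^2$ system with these rates has a basin of Lebesgue measure zero. If (\ref{eqn:rate}) fails, then some $C^\infty$ vector field has a saddle set with these rates, and with a constant $2\times2$ normal linearization, whose basin has nonempty interior.
\end{theorem}

The classical argument places the basin in a center-stable manifold \cite{Fen,HPS}, which in terms of these rates requires $\Lambda\le\mu$. Condition (\ref{eqn:rate}) is much weaker. It holds for every $\nu$ if $\Lambda\le\lambda+\mu$, and for every $\Lambda$ if $\nu\le\lambda$. Other null-basin theorems replace rates with structural hypotheses. Bowen and Ruelle \cite{BR} treat hyperbolic basic sets, and the almost global theorems of \cite{AP,WKK} treat isolated equilibria. Ashwin, Buescu, and Stewart \cite{ABS} relate basins of sets in invariant submanifolds to normal Lyapunov exponents. Capi\'nski and Kubica \cite{CK} drop rate conditions, but obtain the existence of invariant sets rather than their measure.

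The argument proceeds in three parts. Sections \ref{sec:coords}--\ref{sec:volume} prove that (\ref{eqn:rate}) is sufficient. Roughly, after time $t$ the surviving orbits lie on a H\"older graph with exponent $(\lambda+\mu)/\Lambda$ and constant $e^{-\lambda t}$. Volumes can be pulled back from the scale $e^{-\nu t}$, and (\ref{eqn:rate}) says that the graph is thin at that scale. Section \ref{sec:capture} exhibits a saddle set that attracts almost every orbit, and then shows that (\ref{eqn:rate}) is sharp for a whole class of anchors. Section \ref{sec:robot} applies both results to the controller of \cite{GK} and adds the dither. Section \ref{sec:assume} collects the limits of these results.

\subsection{Coordinates near $K$}\label{sec:coords}
Suppose that (\ref{eqn:rate}) holds. Since (R2) survives a small increase of $\lambda$, assume that the inequality is strict. If $\Lambda\le\mu$, raise $\Lambda$ to $\lambda+\mu$, so that in all cases $\mu<\Lambda$.

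Embed $N$ in a Euclidean space, realize $E$ as a subbundle of $N\times\mathbb R^n$, and identify a neighborhood of $K$ in $X$ with an open subset of $E$. Points are then pairs $p=(z,x)$ with $x\in E_z$, and lengths are Euclidean. Replacing $f$ by an iterate multiplies all four rates by the same factor, so assume that $\|Df|_{TN}\|<e^\Lambda$ on $K$. The strict inequality provides $h\in(0,1)$ with
\begin{equation}\label{eqn:h}
h\Lambda-\lambda<\mu,\qquad 2\sigma:=\lambda-(1-h)\nu>0.
\end{equation}

Let $U$ be a small compact neighborhood of $K$, and let $S$ be the set of points whose forward orbits stay in $U$. The basin lies in $\bigcup_jf^{-j}(S)$, so it suffices to show that $S$ is null. Write $p_t=(z_t,x_t)=f^t(p)$. Below, $C$ denotes constants independent of $p$ and $t$.

Since $N$ is invariant, Hadamard's lemma gives
\[x_{t+1}=A(p_t)x_t,\]
where $A$ is a $C^1$ matrix function. The matrix $A(z,0)$ is the normal derivative on $E_z$ and is zero on $E_z^\perp$.

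Gaps persist along orbits that stay near $K$, by the cone criterion \cite{KH} or the roughness of exponential dichotomies \cite[Sec.~7.6]{Hen}. Precisely, if $a$ is a gap and $U$ is small, each $p\in S$ has projections $\Pi_t$ of constant rank with $\Pi_{t+1}A(p_t)=A(p_t)\Pi_t$. Products of the matrices $A(p_t)$ obey the two gap estimates on the kernels and ranges of $\Pi_t$, with uniform constants. Gaps with the same splitting give the same projections. Shrinking $U$ makes $\Pi_t$ uniformly close to the projection onto $E_a^+$ along $E_a^-\oplus E^\perp$ at points of $K$ near $p_t$.

A bounded sequence $x_t$ has no expanding component for the gap $0$, so (R2) yields
\begin{equation}\label{eqn:decay}
|x_t|\le Ce^{-\lambda t}\qquad(p\in S).
\end{equation}
From here on, $\Pi_t$ denotes the projections for the gap $\mu$.

\subsection{The Thickness of $f^t(S)$}\label{sec:thick}
The following estimate adapts the usual H\"older bound for nonsmooth invariant graphs (see \cite{KMY}), using the decay (\ref{eqn:decay}) to improve both the exponent and the constant.

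Take $p,\tilde p\in S$, put $d_j=|\tilde p_j-p_j|$ and $\Delta_j=\tilde x_j-x_j$, and suppose that $d_t\le e^{-\nu t}$ at some time $t$. Then
\[\Delta_{j+1}=A(p_j)\Delta_j+r_j,\quad r_j=\big(A(\tilde p_j)-A(p_j)\big)\tilde x_j.\]
Define $G=\sup_{j\ge t}e^{-\Lambda(j-t)}d_j$. The $d_j$ are bounded, so $G$ is finite and $d_j\le Cd_j^h$. By (\ref{eqn:decay}), for $j\ge t$,
\[|r_j|\le Ce^{-\lambda j}d_j\le Ce^{-\lambda t}G^he^{(h\Lambda-\lambda)(j-t)}.\]
Because $\Delta_j$ is bounded, its expanding component is determined by the future values of $r$. Variation of constants and the first inequality in (\ref{eqn:h}) give
\begin{align}
|\Pi_j\Delta_j|&\le C\sum_{i\ge j}e^{-\mu(i-j)}|r_i|\nonumber\\
&\le Ce^{\mu(j-t)}e^{-\lambda t}G^h,\label{eqn:unst}\\
|(I-\Pi_j)\Delta_j|&\le Ce^{\mu(j-t)}d_t+C\sum_{t\le i<j}e^{\mu(j-i)}|r_i|\nonumber\\
&\le Ce^{\mu(j-t)}\big(d_t+e^{-\lambda t}G^h\big).\nonumber
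\end{align}

For the tangential part, fix a small $r_0>0$ and set $\hat d_j=\min(r_0,|\tilde z_j-z_j|)$. If $U$ is small, then
\[\hat d_{j+1}\le e^\Lambda\hat d_j+C|\Delta_j|.\]
This follows from the mean value theorem when $\hat d_j<r_0$, and is trivial otherwise. Sum this recursion using $\mu<\Lambda$, and note that $d_j\le C\hat d_j+|\Delta_j|$. The result is
\[G\le C\big(d_t+e^{-\lambda t}G^h\big).\]
One of the two terms on the right is at least $G/2$, so
\[G\le C\max\big(e^{-\nu t},e^{-\lambda t/(1-h)}\big)=Ce^{-\nu t}\]
by (\ref{eqn:h}). Substituting into (\ref{eqn:unst}) at $j=t$ shows that, for all $p,\tilde p\in S$,
\begin{equation}\label{eqn:thin}
d_t\le e^{-\nu t}\ \Longrightarrow\ |\Pi_t(\tilde x_t-x_t)|\le Ce^{-2\sigma t}e^{-\nu t}.
\end{equation}

\subsection{The Volume of $S$}\label{sec:volume}
It remains to pull (\ref{eqn:thin}) back to time zero. As in \cite{AlP}, this is done along discs tangent to a cone field.

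Let $F=TN\times E^+_{-\nu}$ over $K$. This bundle is invariant and contains $0\times E^+_\mu$. By (R1) and (R4), $Df$ is block triangular on $F$ with growth rates above $-\nu$, and its growth rates on $TX/F$ lie below $-\nu$. Hence $F$ is the dominant bundle of a dominated splitting, possibly all of $TX$. It therefore has an arbitrarily narrow, forward invariant cone field $\mathcal C$ on some neighborhood $U'$ of $K$, and for some $\epsilon>0$,
\begin{equation}\label{eqn:cone}
|Df^jw|\ge C^{-1}e^{-(\nu-\epsilon)j}|w|\qquad(w\in\mathcal C)
\end{equation}
along orbit segments in $U'$. Let $n_F$ be the locally constant rank of $F$. Take $\mathcal C$ so narrow that the Jacobians of $f$ on any two $n_F$-planes in $\mathcal C$, based at sufficiently close points, differ by a factor of at most $e^\sigma$. Take $U$ inside the interior of $U'$.

A neighborhood of any point of $S$ is smoothly foliated by $n_F$-discs tangent to $\mathcal C$. By Fubini's theorem, it suffices to show that a compact subset $S'$ of $S$ in the interior of one such disc $\mathcal D$ has zero volume in $\mathcal D$.

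Fix $p\in S'$ and put $\delta=e^{-\nu t}$. Consider a path in $f^t(\mathcal D)$ of length at most $2\delta$ that starts at $p_t$. By (\ref{eqn:cone}), its preimages under $f,\dots,f^t$ have length at most $Ce^{-\epsilon t}$ as long as they lie in $U'$. For large $t$ this is too short to leave $U'$ or to reach $\partial\mathcal D$, so by continuity the bound always holds. Let $B_p$ be the intrinsic ball of radius $\delta$ about $p_t$ in $f^t(\mathcal D)$, and let $q\in K$ be closest to $p_t$. Two facts follow.
\begin{itemize}
\item The Jacobian of $f^t|_{\mathcal D}$ varies by a factor of at most $e^{\sigma t}$ on $f^{-t}(B_p)$.
\item $B_p$ lies in a graph of small slope over a $\delta$-disc in $F_q$, and the concentric ball $\frac12B_p$ has volume at least $\delta^{n_F}/C$.
\end{itemize}

Choose a unit vector $w\in E^+_{\mu}$ at $q$, so that $(0,w)\in F_q$ and $\Pi_tw$ is close to $w$. On the graph, the function $\langle w,\Pi_t(x-x_t)\rangle$ then has derivative at least $\frac12$ along each coordinate line in the direction $(0,w)$. By (\ref{eqn:thin}), $f^t(S')\cap B_p$ meets each such line in a set of length at most $Ce^{-2\sigma t}\delta$. Thus
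\[\mathrm{vol}\big(f^t(S')\cap B_p\big)\le Ce^{-2\sigma t}\,\mathrm{vol}\big(\tfrac12B_p\big).\]
Choose a maximal family of points $p\in S'$ whose half-balls are disjoint. The corresponding full balls cover $f^t(S')$, so
\[\mathrm{vol}(S')\le Ce^{-\sigma t}\sum_p\mathrm{vol}\,f^{-t}\big(\tfrac12B_p\big)\le Ce^{-\sigma t}\,\mathrm{vol}(\mathcal D).\]
Letting $t\to\infty$ proves the first half of Theorem \ref{thm:main}.

\section{Capturing Templates}\label{sec:capture}

Near an equilibrium on the saddle, an anchored body has the form
\begin{equation}\label{eqn:plant}
\dot x=A(x,\zeta,v)\,x,\qquad\dot\zeta=g(x,\zeta,v).
\end{equation}
Here $x\in\mathbb R^n$ is the normal displacement, $\zeta\in\mathbb R^d$ with $d\ge0$ is the tangential state, and $v$ is the template's input. Let $A$ and $g$ be smooth, and assume the following.
\begin{itemize}
\item[(P1)] $g(0)=0$, and $G_0=\partial_\zeta g(0)$ is Hurwitz.
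\item[(P2)] $A_0=A(0)$ has no imaginary eigenvalues. The largest real part of its eigenvalues is $\mu_0>0$. The largest negative real part, $-\lambda_0$, is itself an eigenvalue, with unit eigenvector $\xi_0$.
\item[(P3)] The \emph{direction system} for $\zeta$ and $\xi=x/|x|$ at $x=0$,
\[\dot\zeta=g(0,\zeta,v),\qquad\dot\xi=A\xi-\langle\xi,A\xi\rangle\xi,\]
has a stabilizable linearization at $(\zeta,\xi,v)=(0,\xi_0,0)$.
\end{itemize}
The direction system describes the motion of rays, so (P3) does not depend on the inner product. Note that the unstable modes of (\ref{eqn:plant}) itself are uncontrollable to first order.

\begin{theorem}\label{thm:capture}
Assume (P1)--(P3). Let $\nu,\Lambda>0$ satisfy
\begin{equation}\label{eqn:fail}
\frac{\lambda_0}{\nu}+\frac{\lambda_0+\mu_0}{\Lambda}<1,
\end{equation}
and let all eigenvalues of $A_0$ and $G_0$ have real part above $-\nu$. For every $\varepsilon>0$ there is a smooth, autonomous, finite-dimensional compensator with input $(x,\zeta)$ and output $v$ such that:
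\begin{enumerate}
\item $|v|\le\varepsilon$, and $v=0$ when $(x,\zeta)$ is outside a prescribed neighborhood of $0$. The compensator's state eventually stays in a fixed compact set, whatever its input.
\item The closed loop has a compact invariant set $K$ in $N=\{x=0\}$ on which $\zeta=0$ and $v=0$. Its normal linearization is the constant matrix $A_0$, and it satisfies (R1).
\item The basin of $K$ has nonempty interior.
\end{enumerate}
\end{theorem}

This implies the second half of Theorem \ref{thm:main}. If (\ref{eqn:rate}) fails, choose $\lambda_0>\lambda$ and $\mu_0>\mu$ satisfying (\ref{eqn:fail}), which forces $\lambda_0<\nu$, and take
\begin{equation}\label{eqn:model}
\dot s=-\lambda_0s,\qquad\dot u=\mu_0u+vs.
\end{equation}
In the coordinate $\xi=u/s$ the direction system is $\dot\xi=(\lambda_0+\mu_0)\xi+v$, which is controllable.

Feedback of the ratio $u/s$ would regulate (\ref{eqn:model}), as in Astolfi's discontinuous designs \cite{Ast}, but it is singular on $N$. A smooth template can instead copy the state and magnify the copy, much as a zooming quantizer does \cite{BL}. Magnifying a signal of size $e^{-\lambda_0t}$ takes time proportional to $t$, so the schedule is made periodic in $\log t$, as in Perron's example of an irregular linear system \cite{Per}. The schedule comes from the clock
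\begin{equation}\label{eqn:clock}
\dot\rho=-\tfrac12\rho^3,\qquad\dot\vartheta=\rho^2,
\end{equation}
with $\vartheta$ on a circle. When $\rho\ne0$, choose the origin of time so that $\rho^2=1/t$. Then $\vartheta=\log t+\text{const}$.

\subsection{An Almost Globally Attracting Saddle}\label{sec:example}
One explicit system shows the mechanism. Put $Q=8e^{2\pi}$, fix $B>Q^2$, and couple (\ref{eqn:clock}), with $\vartheta\in\mathbb R/2\pi\mathbb Z$, to
\begin{align*}
\dot s&=-s,&\dot p&=(c-1)p+s,\\
\dot u&=u+vs,&\dot q&=(c+1)q+vp+u,
\end{align*}
where $v=-pq$ and $c=B\cos\vartheta-p^2$. The compact invariant set
\[K=\{s=u=q=\rho=0,\ p^2\le\max(0,B\cos\vartheta-1)\}\]
lies in $N=\{s=u=0\}$ and has normal linearization $\mathrm{diag}(-1,1)$. Nevertheless, \emph{every solution with $s\ne0$ and $\rho\ne0$ converges to $K$.}

To see this, note first that $p$ and $c$ stay bounded. Call $[t_1,8t_1]$ a \emph{dip} if $\cos\vartheta\le-\frac12$ on it, and a \emph{peak} if $\cos\vartheta\ge\frac12$ on it. Since $\log8<2\pi/3$, every interval $[t/Q,t]$ contains one of each.

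The magnification $\kappa=p/s$ satisfies $\dot\kappa=c\kappa+1$ and $|\kappa|\le Ce^t$. In a late dip $c\le-B/2$, so $0<\kappa\le3/B$ on $[2t_1,8t_1]$. From then on $\kappa$ is bounded below by a positive constant. The ratio $\xi=u/s$ and the error $\Delta=q/p-\xi$ obey
\[\dot\Delta=(2-1/\kappa)\Delta,\qquad\dot\xi=(2-p^2)\xi-p^2\Delta,\]
so the dips give $|\Delta(t)|\le Ce^{(2-2B/Q)t}$.

In a late peak, $|p(t_1)|\ge e^{-t_1}/C$, and $|p|$ grows at rate at least $B/4-1$ while $p^2\le B/4$. Hence $p^2\ge B/4$ on $[2t_1,8t_1]$, and $\int_{t/Q}^tp^2\ge Bt/Q$. Splitting the variation of constants integral for $\xi$ at $t/Q$ yields
\[|\xi(t)|\le Ct\big(e^{(2-B/Q)t}+e^{(2-2B/Q^2)t}\big)\to0.\]
Thus $u=s\xi$ and $q=p(\xi+\Delta)$ tend to zero. The limit set is a compact invariant subset of $\{s=u=q=\rho=0\}$, and every such set lies in $K$.

\subsection{The Compensator}\label{sec:comp}
Reaching the threshold (\ref{eqn:fail}) takes many staggered copies of the state. Choose $\nu'<\nu$ and $\Lambda'<\Lambda$ that still satisfy (\ref{eqn:fail}), and put $\gamma=\lambda_0+\mu_0$ and $b=\Lambda'-\gamma>0$. The inequality becomes $(\nu'-\lambda_0)b>\lambda_0\gamma$, so there is $T>0$ with
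\begin{equation}\label{eqn:T}
bT>\lambda_0,\qquad\gamma T<\nu'-\lambda_0.
\end{equation}
Let $\delta>0$ be small. The constants in $O(\delta)$ and $O(\sqrt\delta)$ will depend only on $\lambda_0,\mu_0,\nu',\Lambda'$, and $T$. Choose an inner product for which $\langle w,A_0w\rangle<(\mu_0+\delta)|w|^2$ when $w\ne0$, and renormalize $\xi_0$.

The linearized direction system is block triangular. Its diagonal blocks are $G_0$ and the map $\bar A$ induced by $A_0+\lambda_0I$ on $\mathbb R^n/\mathbb R\xi_0$, so its eigenvalues have real parts in $(-\nu,\gamma]$. By (P3) and pole placement, there is a smooth feedback $v_*(\zeta,\xi)$ with $v_*(0,\xi_0)=0$ and $|v_*|\le\varepsilon$ whose closed-loop eigenvalues have real parts in $(-\nu,0)$.

In polar coordinates $x=r\xi$, the system (\ref{eqn:plant}) is smooth up to $r=0$, with $\dot r=\langle\xi,A\xi\rangle r$. The feedback $v_*$ therefore makes $(r,\zeta,\xi)=(0,0,\xi_0)$ exponentially stable, and hence locally input-to-state stable. So there is $\eta>0$ with the following property. Suppose that a solution starts within $\eta$ of this equilibrium and that
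\begin{equation}\label{eqn:input}
|v-v_*(\zeta,\xi)|\le\eta
\end{equation}
up to some time. Then until that time $(x,\zeta)$ stays in a small compact neighborhood $\Omega$ of $0$, interior to the prescribed one, with $|x|<1$ and
\begin{equation}\label{eqn:bounds}
\langle w,Aw\rangle\le(\mu_0+\delta)|w|^2,\quad|\langle\xi,A\xi\rangle+\lambda_0|\le\delta.
\end{equation}
If (\ref{eqn:input}) holds forever and $v-v_*\to0$, the solution converges to the equilibrium.

Put $\vartheta_*=\log(1+T)$, and let the clock's circle be $[\log\delta,\ \vartheta_*+\sqrt\delta\,]$ with its ends joined. Choose three smooth gates on this circle, with values in $[0,1]$.
\begin{itemize}
\item The \emph{sampling} gate $\chi$ is supported in $(\log\delta,0)$ and equals $1$ on $[\log\delta+\delta,-\delta]$.
\item The \emph{amplifying} gate $\alpha$ is supported in $(0,\vartheta_*+2\delta)$ and equals $1$ on $[\delta,\vartheta_*+\delta]$.
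\item The \emph{reading} gate $\beta$ is supported in $(\vartheta_*,\vartheta_*+\delta)$, and finitely many equally spaced translates $\beta_j$ sum to $1$.
\end{itemize}
Let $\chi_j$ and $\alpha_j$ be the matching translates. For large $p_*$, choose a smooth gain $c(p)$ that equals $\lambda_0+b$ on $[0,1]$, vanishes on $[p_*,\infty)$, and satisfies $-\nu<pc'(p)\le0$. Choose a smooth limiter $\psi\ge0$ that vanishes on $[0,p_*+1]$ and tends to infinity.

The compensator consists of the clock and one \emph{register} $a_j\in\mathbb R^n$ for each $j$:
\begin{align}
\dot a_j={}&Aa_j-\chi_j(A+\nu'I)(a_j-x)\nonumber\\
&+\big(\alpha_jc(|a_j|)-\psi(|a_j|)\big)a_j,\label{eqn:reg}
\end{align}
where $A=A(x,\zeta,v)$. For a large $t_*$ to be chosen, its output is
\[v=\begin{cases}v_*(\zeta,x/|x|),&\rho^2\ge1/t_*,\\[2pt]\sum_j\beta_j\,v_*(\zeta,a_j/|a_j|),&\rho^2\le1/(2t_*),\end{cases}\]
with a smooth convex combination in between. To make $v$ smooth, multiply its terms by cutoffs that vanish near $x=0$ or $a_j=0$ and that equal $1$ for $|x|\ge\frac\eta2e^{-2(\lambda_0+\delta)t_*}$ or $|a_j|\ge\frac12$, respectively. Outside $\Omega$, saturate the readings of $(x,\zeta)$ and cut $v$ off to zero. Since $\psi\to\infty$, conclusion 1 of Theorem \ref{thm:capture} holds.

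\subsection{The Accuracy of the Registers}\label{sec:acc}
Let $\mathcal O$ be the open set of initial states with $\rho^{-2}\in(1,2)$, $|a_j|<1$, $r>\eta/2$, and $(r,\zeta,\xi)$ at distance less than $\eta$ from $(0,0,\xi_0)$. Follow a solution from $\mathcal O$ for as long as (\ref{eqn:input}) holds. Its registers are bounded, and
\[C^{-1}e^{-(\lambda_0+\delta)t}\le|x(t)|\le Ce^{-(\lambda_0-\delta)t}.\]
The aim is to show that, for large $t$,
\begin{equation}\label{eqn:acc}
\begin{gathered}
\mathrm{dist}\big(a_j,[0,p_*]\,\xi\big)=o(1),\\
a_j=o(1)\ \text{if }\chi_j>0,\qquad|a_j|\ge1\ \text{if }\beta_j>0.
\end{gathered}
\end{equation}
All estimates will be uniform over $\mathcal O$ and independent of $t_*$.

Drop the index $j$. In one cycle the register's phase is $\log(t/t_1)$, and $t$ runs from $\delta t_1$ to $(1+T)e^{\sqrt\delta}t_1$.

For $t\le t_1$ the gate $\alpha$ is closed, and $\Delta=a-x$ satisfies
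\[\dot\Delta=\big((1-\chi)A-\chi\nu'I\big)\Delta-\psi a.\]
The last term cannot increase $|\Delta|$, because $\psi>0$ only when $|a|>|x|$. Thus $|\Delta|$ decays at rate $\nu'$ while $\chi=1$, and grows at rate at most $\mu_0+\delta$ otherwise. Since $\chi=1$ on $[\delta e^\delta t_1,e^{-\delta}t_1]$,
\begin{equation}\label{eqn:sample}
|\Delta(t)|\le Ce^{-(\nu'-O(\delta))t_1}\qquad(e^{-\delta}t_1\le t\le t_1).
\end{equation}

For $t\ge t_1$ the gate $\chi$ is closed, and (\ref{eqn:reg}) differs from $\dot a=Aa$ by a scalar multiple of $a$. Hence $a$ is a positive multiple of $x+\tilde\Delta$, where $\tilde\Delta$ solves $\dot{\tilde\Delta}=A\tilde\Delta$ from $\tilde\Delta(t_1)=\Delta(t_1)$. By (\ref{eqn:bounds}) and (\ref{eqn:T}), for the rest of the cycle
\[|\tilde\Delta|/|x|\le Ce^{-(\nu'-\lambda_0-\gamma T-O(\sqrt\delta))t_1}=o(1).\]
Therefore $a/|a|=\xi+o(1)$, and
\[\Big|\frac{d}{dt}\log|a|-(\alpha c-\psi-\lambda_0)\Big|\le2\delta.\]
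In particular, $|a|$ cannot pass $p_*$. It starts at $|a(t_1)|\ge e^{-(\lambda_0+\delta)t_1}/C$, and it grows at rate at least $b-2\delta$ while $\alpha=1$ and $|a|\le1$. Since $bT>\lambda_0$, it reaches $1$ before time $(1+T)t_1$ and stays at least $1$ while $\alpha=1$. This covers the support of $\beta$.

After $\alpha$ closes, $|a|$ decays at rate at least $\lambda_0/2$ for a time at least $\sqrt\delta\,t_1/2$. The cycle thus ends with $|\Delta|\le Ce^{-\lambda_0\sqrt\delta\,t_1/4}$. In the next cycle $\chi$ reaches $1$ within time $O(\delta)t_1$, so $\Delta$ is $o(1)$ until then. It then decreases while $\chi=1$, and finally obeys (\ref{eqn:sample}). This proves (\ref{eqn:acc}).

Now choose $t_*$ so large that (\ref{eqn:acc}) implies $|v-v_*(\zeta,\xi)|\le\eta/2$ for $t\ge t_*$. Before $t_*$ this difference is zero. By continuity, (\ref{eqn:input}) never fails. Then (\ref{eqn:acc}) gives $v-v_*\to0$, so every solution from $\mathcal O$ has $x,\zeta,v,\rho\to0$ and $\xi\to\xi_0$.

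\subsection{The Rates of the Limit Set}\label{sec:limit}
Let $K$ be the closure of the union of the forward limit sets of points of $\mathcal O$. It is compact and invariant, and its basin contains $\mathcal O$. On $K$ the variables $x,\zeta,v,\rho$ vanish, so the normal linearization is $A_0$. Only (R1) remains to be checked.

By (\ref{eqn:acc}), points of $K$ have $a_j=p_j\xi_0$ with $0\le p_j\le p_*$. Moreover $p_j=0$ if $\chi_j>0$, and $p_j\ge1$ if $\beta_j>0$. The clock is stopped on $K$, so each $p_j$ obeys a scalar autonomous equation. Every ergodic measure on $K$ is therefore concentrated at an equilibrium.

The uniform exponential growth rate of a continuous cocycle over a compact set is the maximum of the top Lyapunov exponents of its ergodic measures \cite{Sch}. Apply this in both time directions. It then suffices to show that, at each equilibrium in $K$, the eigenvalues tangent to $N$ have real parts in $(-\nu,\Lambda)$.

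The clock contributes two zero eigenvalues. With the clock fixed, write each nonzero register as $a_j=p_j\xi_j$. The variables $\zeta$ and $\{\xi_j:\beta_j>0\}$ form a closed subsystem, in which each $\xi_j$ obeys the direction equation. In its linearization, the pair $(\zeta,\sum\beta_j\xi_j)$ has the closed-loop eigenvalues of $v_*$, and the differences $\xi_i-\xi_j$ evolve by $\bar A$.

The remaining variables do not feed back into this subsystem or into other registers. They contribute the diagonal blocks
\begin{itemize}
\item $\alpha_jp_jc'(p_j)$, for the length of a nonzero register;
\item $\bar A$, for the direction of a nonzero register with $\beta_j=0$;
\item $(1-\chi_j)A_0+\big(\alpha_j(\lambda_0+b)-\chi_j\nu'\big)I$, for a zero register.
\end{itemize}
All of these eigenvalues have real part above $-\nu$ and at most $\mu_0+\lambda_0+b=\Lambda'<\Lambda$. This completes the proofs of Theorems \ref{thm:capture} and \ref{thm:main}.

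\section{The Sagittal Plane Anchor}\label{sec:robot}

Adopt the notation of \cite{GK}. The torso has orientation $R$, angular velocity $\omega$, and inertia $M=R^T\mathrm{diag}(I_1,I_2,I_3)R$ in the stance frame. The toe axis is $y=[0,1,0]^T$, and $J(a)b=a\times b$. With stiffness $k>0$ and damping $K_D=\mathrm{diag}(\kappa_1,0,\kappa_2)$, where $\kappa_1,\kappa_2>0$, the anchored torso obeys
\begin{equation}\label{eqn:torso}
\begin{aligned}
\dot R&=RJ(\omega)^T,\\
\tfrac{d}{dt}(M\omega)&=-k\,y\times R^Ty-K_D\omega+vy.
\end{aligned}
\end{equation}
The controller of \cite{GK} has $k=1$. The desired pitches are $\mathcal P=\{R^Ty=y\}$, and the reversed pitches are $\mathcal Q=\{R^Ty=-y\}$. Both $T\mathcal P$ and $T\mathcal Q$ are invariant for every pitch torque $v$.

In this section a \emph{template} is any smooth, finite-dimensional dynamic feedback from $(R,\omega)$ to $v$. Let $m=y\cdot M\omega$ be the pitch momentum, so that $\dot m=v$. Given $m_0$, call a template \emph{moderate} if every closed-loop orbit eventually stays in one compact set on which $|m|\le m_0$. Let $K$ be the largest invariant subset of that compact set lying over $T\mathcal Q$.

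\begin{theorem}\label{thm:robot}
For every torso and all gains there are $m_0,\varepsilon_0,\tau_0>0$ such that the following hold for (\ref{eqn:torso}).
\begin{itemize}
\item[(a)] Under a moderate template, every orbit converges to $T\mathcal P$ or $T\mathcal Q$, and $K$ is a saddle set. If $K$ has rates satisfying (\ref{eqn:rate}), almost every orbit converges to $T\mathcal P$.
\item[(b)] Let $I_1\ne I_3$ and $\kappa_1\ne\kappa_2$, and exclude at most two values of $I_2$. Then a damped pendulum template has an equilibrium $q_0\in T\mathcal Q$ satisfying (P1)--(P3). Adding to it an arbitrarily small torque from Theorem \ref{thm:capture}, supported near $q_0$, gives a moderate template under which $(R,\omega)\to q_0$ from a nonempty open set of initial states.
\item[(c)] Fix $0<\varepsilon\le\varepsilon_0$ and $0<\tau\le\tau_0$. On each interval $[j\tau,(j+1)\tau)$, replace $k$ by $k\pm\varepsilon$, with independent fair signs that are not inputs to the template. For every template and every initial state off $T\mathcal Q$, the following holds almost surely: if the orbit is precompact and eventually has $|m|\le m_0$, then it converges to $T\mathcal P$.
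\end{itemize}
\end{theorem}

Rescaling time shows that the gains $(s^2k,sK_D)$ admit the bound $sm_0$. Any prescribed bound on the pitch momentum can therefore be accommodated.

\subsection{Convergence to the Critical Set}
Put $\ell=M\omega-my$ and $\Gamma=y\times R^Ty$. The function $\mathcal E=|\ell|^2+|\Gamma|^2$ vanishes exactly on $T\mathcal P\cup T\mathcal Q$. Since $\omega=M^{-1}\ell+mM^{-1}y$ and $\dot\ell=-k\Gamma-K_D\omega$, the pair $(R,\ell)$ follows a vector field $F_0+mF_1$ in which $v$ does not appear. Add the usual small cross term to the energy:
\[V=\tfrac12\ell\cdot M^{-1}\ell+k(1-y\cdot R^Ty)+\epsilon_1\ell\cdot\Gamma.\]
Along $F_0$, the first two terms have derivative $-\omega\cdot K_D\omega$ with $\omega=M^{-1}\ell$. This is at most $-|\ell|^2/C$, because $\ell\perp y$ and $\omega\cdot\ell\ge|\ell|^2/C$. Also $F_0(\ell\cdot\Gamma)\le-k|\Gamma|^2+C|\ell|\sqrt{\mathcal E}$. Hence $F_0V\le-\mathcal E/C$ for small $\epsilon_1$.

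Since $M^{-1}y=y/I_2+O(|\Gamma|)$, both $F_1\ell$ and $F_1\Gamma$ are $O(|\Gamma|)$. The potential has derivative $k\,\Gamma\cdot M^{-1}y=O(|\Gamma|^2)$ along $F_1$. Thus $F_1V=O(\mathcal E)$. Changing the stiffness by $\varepsilon$ changes $\dot V$ by $O(\varepsilon\mathcal E)$.

For small $m_0$ and $\varepsilon_0$, it follows that $\dot V\le-\mathcal E/C$ whenever $|m|\le m_0$, with or without dither. If $|m|\le m_0$ from some time on, then $\ell$ is bounded, and $\mathcal E$ is integrable with bounded derivative. Hence $\mathcal E\to0$, and the orbit converges to $T\mathcal P$ or $T\mathcal Q$.

\subsection{The Linearization at $T\mathcal Q$}
Near $\mathcal Q$, write $R^T=e^{J(\theta)}e^{\phi J(y)}\mathrm{diag}(-1,-1,1)$ with $\theta\perp y$, and set $x=(\theta,\ell)$. On the plane $y^\perp$, let $Z\theta=\theta\times y$, and let $M_\phi$ be $\mathrm{diag}(I_1,I_3)$ rotated through the pitch $\phi$. Regard $K_D$ as acting on this plane. To first order in $x$,
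\[\omega=\dot\theta+\dot\phi(y+Z\theta),\qquad M\omega=M_\phi\dot\theta+I_2\dot\phi(y+Z\theta).\]
Thus $\dot\phi=m/I_2$, and the normal linearization is
\begin{equation}\label{eqn:normal}
\begin{aligned}
M_\phi\dot\theta&=\ell-mZ\theta,\\
\dot\ell+K_D\dot\theta&=k\theta-(m/I_2)K_DZ\theta.
\end{aligned}
\end{equation}
The quadratic form $W=\theta\cdot\ell+\frac12\theta\cdot K_D\theta$ has signature $(2,2)$, and
\[\dot W=\ell\cdot M_\phi^{-1}\ell+k|\theta|^2+O(|m||x|^2).\]
After decreasing $m_0$ and $\varepsilon_0$,
\begin{equation}\label{eqn:W}
\dot W\ge|x|^2/C\qquad(|m|\le m_0).
\end{equation}
This holds with or without dither, both for (\ref{eqn:normal}) and for the nonlinear system near $T\mathcal Q$.

Apply the cone criterion to $\{W\ge0\}$ and $\{W\le0\}$. It shows that $0$ is a gap over $K$ and that $E_0^+$ has rank two. So $K$ is a saddle set for small $\lambda,\mu$ and large $\nu,\Lambda$. An orbit that converges to $T\mathcal Q$ has its limit set in $K$, and Theorem \ref{thm:main} finishes part (a).

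\subsection{Capture at a Pitch Equilibrium}
Put $\phi_0=\pi/4$. Let $H:SO(3)\to[-1,1]$ be smooth and equal to $\sin(\phi-\phi_0)$ near $\mathcal P$ and $\mathcal Q$, with $\phi$ the pitch angle. Take the template
\[v=-\gamma_1H(R)-\gamma_2m+v',\qquad0<\gamma_1<\gamma_2m_0.\]
For $v'=0$ this is a damped pendulum on both $T\mathcal P$ and $T\mathcal Q$. Let $q_0\in T\mathcal Q$ be its rest point at $\phi_0$. With $\zeta=(\phi-\phi_0,m)$ and input $v'$, the system near $q_0$ has the form (\ref{eqn:plant}), and (P1) holds.

Write $\bar M=M_{\phi_0}$ and $\bar M'=\partial_\phi M_\phi|_{\phi_0}$. Under the hypotheses of (b), $\bar M$ and $K_D$ have no common eigenvector. The eigenvalues of $A_0$ are the numbers $s$ at which the symmetric matrix
\[P(s)=s^2\bar M+sK_D-kI\]
is singular. This matrix is negative definite at $0$ and positive definite for large real $|s|$, so each of its two ordered eigenvalues vanishes on each half-line. They cannot vanish together, since $P(s)=0$ would make $\bar M$ and $K_D$ commute. Thus $A_0$ has two positive and two negative eigenvalues, all distinct, and (P2) holds.

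Let $\theta_s$ span $\ker P(-\lambda_0)$, scaled so that $\xi_0=(\theta_s,-\lambda_0\bar M\theta_s)$. Let $\mu'$ be either positive eigenvalue, and let $\theta_u$ span $\ker P(\mu')$. The left eigenvector of $A_0$ for $\mu'$ is the functional
\[L(x)=\theta_u\cdot(\ell+K_D\theta+\mu'\bar M\theta).\]
The two functions $L(\xi)$ are the only modes of the linearized direction system that do not decay. By (\ref{eqn:normal}), each satisfies
\begin{gather*}
\tfrac{d}{dt}L(\xi)=(\lambda_0+\mu')L(\xi)+b_1(\phi-\phi_0)+b_2m,\\
b_1=\lambda_0\mu'\,\theta_u\cdot\bar M'\theta_s,\quad b_2=-\theta_u\cdot(\mu'I+K_D/I_2)Z\theta_s.
\end{gather*}
The input drives $m$, and $\dot\phi=m/I_2$. By the Hautus test, this mode is controllable unless
\[b_1+(\lambda_0+\mu')I_2b_2=0.\]
Since $P$ does not involve $I_2$, the left side is affine in $I_2$, with slope $-(\lambda_0+\mu')\mu'\,\theta_u\cdot Z\theta_s$. If the slope vanished, $\theta_u$ would be parallel to $\theta_s$. The equations $P(\mu')\theta_s=P(-\lambda_0)\theta_s=0$ would then make $\theta_s$ a common eigenvector of $\bar M$ and $K_D$. So each positive eigenvalue excludes one value of $I_2$, and (P3) holds for all others.

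Take $v'$ from Theorem \ref{thm:capture} with $\gamma_1+\varepsilon<\gamma_2m_0$. Every orbit then has $\limsup|m|<m_0$, and hence $\mathcal E\to0$. The compensator's state is ultimately bounded, so the template is moderate. This proves part (b).

\subsection{Dithered Stiffness}
Nonconvergence theorems such as \cite{Pem} use noise that excites the unstable direction at the saddle itself. The dither vanishes on $T\mathcal P\cup T\mathcal Q$, so it needs a different argument. The reason it works is that a smooth template reacts to $x$ ever more slowly as $x\to0$.

Let $x(t)$ be a forward bounded solution of (\ref{eqn:normal}), or the tail of a nonlinear orbit converging to $T\mathcal Q$. In either case allow any dither signal, and assume $|m|\le m_0$. By (\ref{eqn:W}), $W$ increases to $0$. Since $|\dot x|\le C|x|$,
\[-W(t)=\int_t^\infty\dot W\ge|x(t)|^2/C.\]
Also $|W|\le C|\theta||x|$. Hence there is $C_1$, depending only on the torso and gains, with
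\begin{equation}\label{eqn:stablecone}
|x(t)|\le C_1|\theta(t)|,\qquad|x(t')|\le C_1|x(t)|\quad(t'\ge t).
\end{equation}

Fix a trajectory $(\phi,m)$ with $|m|\le m_0$. Let $x^\pm$ solve (\ref{eqn:normal}) from the same unit vector, with stiffness $k\pm\varepsilon$ on $[0,\tau)$ and $k+\varepsilon$ afterward. \emph{These two solutions cannot both be bounded.} If they were, then $|\theta(0)|\ge1/C_1$, and their difference would be a bounded solution from time $\tau$ on. But
\[x^+(\tau)-x^-(\tau)=2\varepsilon\tau\big[(0,\theta(0))+O(\tau)\big],\]
which contradicts the first part of (\ref{eqn:stablecone}) when $\tau_0$ is small.

Now fix a template and a compact set $\mathcal A$ of states with $|m|\le m_0$. Say that a word of $n$ signs \emph{holds} a state near $T\mathcal Q$ if the resulting orbit stays in $\mathcal A$ and has $|x(t)|\le C_1|x(0)|$ for $0\le t\le n\tau$. There is an $n$ such that no state with $0<|x|\le1/n$ is held by every word of length $n$.

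Otherwise, choose such a state for each $n$. Pass to a subsequence along which the states and the directions $x/|x|$ converge, and apply the two sign sequences $(\pm,+,+,\dots)$. Both families of orbits converge on bounded time intervals to the orbit of the limit state. That orbit lies over $T\mathcal Q$, where the dither vanishes, so it is the same for both sequences. The rescaled displacements $x(t)/|x(0)|$ converge to two bounded solutions $x^\pm$ along it, which is impossible.

Consequently, whenever $0<|x|\le1/n$ at a switching time, the next $n$ signs fail to hold the state with conditional probability at least $2^{-n}$. Consider successive blocks of $n$ signs from any given switching time. With probability one, they do not all start at such a state and hold it.

An orbit that starts off $T\mathcal Q$ stays off it. If it converged to $T\mathcal Q$ within $\mathcal A$, then by (\ref{eqn:stablecone}) every sufficiently late block would start at such a state and hold it. Take a countable union over starting times and over an exhaustion by sets $\mathcal A$. This shows that convergence to $T\mathcal Q$ has probability zero among the orbits in (c). The only alternative is convergence to $T\mathcal P$, which proves part (c).

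\section{Assumptions}\label{sec:assume}
\begin{enumerate}
\item Theorem \ref{thm:main} is sharp over all systems with the given rates.
\begin{itemize}
\item A particular system that violates (\ref{eqn:rate}) may still have a null basin, for example if $K$ is a hyperbolic basic set \cite{BR}.
\item The number of registers grows as the rates approach the threshold, so no sharpness is claimed in a fixed dimension.
\end{itemize}
\item The capturing templates have memory, read the out-of-plane state, and contain an exact model of the body. They belong to a wider class than the planar second-order templates of \cite{GK}, and no robustness is claimed for them. Whether a memoryless pitch template with $|m|\le m_0$ can capture the torso is not decided here.
\item Section \ref{sec:robot} uses the rotational stance model of \cite{GK}: one rigid body, with fixed toes that supply any required torque. Flight, impact, and slipping are not modeled. Theorem \ref{thm:main} applies to a hybrid gait when its return map is a $C^2$ diffeomorphism near a saddle set.
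\item Convergence of every orbit to $T\mathcal P\cup T\mathcal Q$ requires some bound on the pitch momentum when $I_2\ne I_3$. For $v=0$ and $\alpha^2|I_3-I_2|>k$, the system (\ref{eqn:torso}) has tilted steady rotations $\omega=\alpha y$. In these, $y$ lies in the plane of the second and third principal axes, and $y\cdot R^Ty=k/\big(\alpha^2(I_3-I_2)\big)$.
\end{enumerate}

\end{document}
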